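# Unsynchronized Resets in Kullback-Leibler Regularized Learning: A Characterization of Poisson Timers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Kullback-Leibler Divergence Regularized Learning (KLD-RL), which Park and Leonard introduced for population games with delayed payoffs. Their guarantee requires all populations to reset their regularization parameters at common instants, found by a consensus protocol. We ask whether each population can follow a private timer instead. Sufficiently slow independent Poisson timers give almost sure convergence to the Nash equilibrium set under their conditions on the game, the delay, and the regularization weight. No update test and no communication between populations are needed. With three or more populations, no other independent stationary renewal timers of finite variance have this property. If even one timer is not Poisson, then for every weight there is a strictly contractive cubic game, without delay, in which convergence fails from an open set of initial states with positive probability. The probability is one for nonlattice timers. With two populations, we prove failure for timers with a common period and any nonzero offset, and for alternating resets with sufficiently long gaps.

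## I. Introduction

Consider several populations of agents who learn from payoffs that arrive late. Under the KLD-RL model [1], each population plays a logit response biased toward a reference state, and from time to time it resets the reference to its current state. The bias suppresses oscillations caused by the delay, and the resets move the rest point toward a Nash equilibrium.

The resets in [1] are the one part of the model that requires coordination across populations. A test involving the whole society decides when to reset. In the distributed version [1, §V], each population checks a local condition, and a consensus protocol selects an instant at which all the conditions hold. Populations that compete with each other may be unwilling to run such a protocol.

A natural substitute is a private timer for each population. One might expect any timer to work if the resets are rare and the regularization is strong. We show that the distribution of the waiting time decides the matter. Our contributions are as follows.

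- Slow independent Poisson timers can replace both the test and the consensus protocol, for the games, payoff mechanisms, and weights covered by the two theorems of [1]. The admissible rate is explicit (Theorem 1).
- With at least three populations and independent stationary renewal timers of finite variance, one non-Poisson timer is enough to destroy this guarantee. This holds however slow the timers are and however large the weight is (Theorem 2).
- With two populations, periodic resets fail under every nonzero offset. Taking turns with sufficiently long gaps also fails, even if the reset times are chosen with full knowledge of the state (Theorem 3).

Section II states the problem and §III reviews related work. Section IV treats Poisson timers, §V constructs the counterexamples, and §VI gives the two-population examples. The proofs are in the Appendix.

## II. Problem Description

### A. Population Games and Payoff Mechanisms

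There are $M$ populations. Population $k$ has a state $x^k$ in a probability simplex $\mathbb X^k$, and the social state is $x\in\mathbb X=\prod_k\mathbb X^k$. A game is a $C^1$ payoff function $\mathcal F=(\mathcal F^1,\dots,\mathcal F^M)$ on $\mathbb X$. We use bounds $L$ and $B$ such that
$$\|D\mathcal F(x)\|_2\le L,\qquad |\mathcal F^k_i(x)-\mathcal F^k_j(x)|\le B\quad\text{for all }x,k,i,j.$$

A state $x^*$ is a *Nash equilibrium* if $(x^*-z)'\mathcal F(x^*)\ge0$ for all $z\in\mathbb X$. The game is *contractive* if $(x-z)'(\mathcal F(x)-\mathcal F(z))\le0$ for all $x,z$, and *strictly contractive* if the inequality is strict for $x\ne z$ [2]. As in [1], we consider two classes of games.

- **(C1)** $\mathcal F$ is contractive and has a Nash equilibrium in $\mathrm{int}(\mathbb X)$.
- **(C2)** $\mathcal F$ is strictly contractive.

The payoff vector is $p(t)=\mathcal F(\tilde x(t))$, where $\tilde x$ is given by one of the two mechanisms of [1].

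- **(D)** *Time-dependent delay.* Here $\tilde x(t)=x(\max\{0,t-d(t)\})$, where $d$ is deterministic, $0\le d\le B_d$, and $-B_{\dot d}\le\dot d<1$, with $B_d>0$. Set $\ell=B_d$ and $\bar\nu=L(2+B_{\dot d})/2$.
- **(S)** *Smoothing.* Here $\mathcal F(x)=Fx+F_0$ is affine and contractive, $\dot{\tilde x}=\lambda(x-\tilde x)$ with $\lambda>0$, and $\tilde x(0)=x(0)$. Set $\ell=1/\lambda$ and $\bar\nu=\|F-F'\|_2/4$.

In both cases, Lemmas 1 and 2 of [1], applied at time zero, give
$$\int_0^T\dot x'\dot p\,dt\le\bar\nu\int_0^T\|\dot x\|_2^2\,dt\qquad\text{for all }T\ge0.\tag{1}$$

### B. Strategy Revision and Private Timers

For a weight $\eta>0$, the KLD-RL model is
$$\dot x^k=\mathcal T(\theta^k,p^k)-x^k,\qquad \mathcal T_i(\theta^k,p^k)=\frac{\theta_i^k\exp(p_i^k/\eta)}{\sum_j\theta^k_j\exp(p^k_j/\eta)}.\tag{2}$$
At each of its own *reset times*, population $k$ sets $\theta^k\gets x^k$. Between these times $\theta^k$ is constant. We always start from $\theta(0)=x(0)\in\mathrm{int}(\mathbb X)$. The agents within one population share their reset times.

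A *renewal timer* is a stationary renewal process whose intervals are copies of a random variable $\tau_k>0$ with $\mathbb E\tau_k^2<\infty$. It is Poisson exactly when $\tau_k$ is exponential. We write $A_k(t)$ for the time since the last reset and $R_k(t)$ for the time until the next one.

**Problem 1.** Determine which independent renewal timers make $x(t)$ converge almost surely to the Nash equilibrium set in all games satisfying (C1) or (C2), for given bounds on the payoffs and the delay.

## III. Literature Review

The closest work is [1], which proves convergence for $\eta>\bar\nu$ with synchronized, event-triggered resets. It builds on the passivity framework of [3], [4], and we use the storage function from that line of work. Repeatedly moving the reference point of a KL penalty also appears in [5].

If the inner dynamics is solved exactly, an unsynchronized reset is a block-coordinate step of a proximal point method. Combettes and Pesquet [6] prove almost sure convergence of block-coordinate fixed point iterations in Hilbert space under independent sampling. Our Lyapunov function borrows the idea, used there, of weighting each block by the inverse of its activation rate. Poisson-timed jumps also simplify the analysis of accelerated gradient methods [7].

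For cyclic updates, Chow, Wu, and Yin [8] obtain convergence with diminishing steps or under a strong monotonicity condition. That the order of updates can matter is known from ADMM, whose cyclic three-block version can diverge [9] and which behaves better under random permutations [10]. These results concern discrete iterations. In (2), the populations keep moving between resets, so the lengths of the intervals matter as well as their order.

Kara, Martins, and Arcak [11] give sufficient conditions for convergence when the *agents'* revision times are Erlang. Here the agents revise as usual, and the timers govern a parameter shared by a whole population. The intuition behind our result is that Poisson arrivals see time averages [12]. We know of no earlier characterization of the timers under which KLD-RL converges.

## IV. Learning Nash Equilibrium with Poisson Timers

Let $\beta=\exp(B/\eta)$. For $\eta>\bar\nu$, define
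$$\rho_0=\frac{1-\bar\nu/\eta}{2\beta^9(1+6\ell)^2}.$$

**Theorem 1.** *Suppose that $\mathcal F$ satisfies (C1) or (C2), the payoffs are given by (D) or (S), and $\eta>\bar\nu$. Let the populations reset at the points of independent Poisson processes with rates $\rho_1,\dots,\rho_M\in(0,\rho_0)$. Then $x(t)$ converges almost surely to the Nash equilibrium set.*

The proof is in Appendix A. The rates need not be equal or known to the other populations. For given $L$ and $B$, the bound $\rho_0$ does not depend on the numbers of populations or strategies.

## V. Limits of Unsynchronized Parameter Updates

From now on there is no delay: $p(t)=\mathcal F(x(t))$, which is the case $d\equiv0$ of (D).

### A. Preliminary Analysis

Let $m\in\{2,3\}$. Let $Q$ be an $m\times m$ matrix with zero row sums and positive off-diagonal entries. Write $q_k=-Q_{kk}$, and let $\pi$ be the probability vector with $\pi'Q=0$. Using the reset times of populations $1,\dots,m$, consider the real linear system
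$$\dot\xi_k=\hat\xi_k-\xi_k+(Q\xi)_k+g_k(t),\qquad \hat\xi_k\gets\xi_k\ \text{ at the resets of }k.\tag{3}$$
The *spread* of a solution is the largest of the $2m$ numbers $\xi_k,\hat\xi_k$ minus the smallest.

**Lemma 1.** *Suppose that $q_k\le1/2$ for all $k$ and that the off-diagonal entries of $Q$ are at least $q_*>0$. The following hold for all locally finite reset times.*

1. *If $g\ge0$, the smallest of the $2m$ numbers is nondecreasing. If $g\le0$, the largest is nonincreasing.*
2. *If $|g_k|\le G$ and the initial spread is at most $G$, then the spread never exceeds $CG$, where $C=3+2/q_*$.*

Let $\xi^Q$ be the solution with $g\equiv\mathbf 1$ and zero initial state, and define its *progress* by $X_Q=\pi'\xi^Q$. Put $v=\dot\xi^Q$, $y=\xi^Q-\hat\xi^Q$, and $f=v+y=\mathbf 1+Q\xi^Q$. Then
$$\dot v=-v+Qv,\qquad \dot y=v,\qquad (v_k,y_k)\gets(f_k,0)\ \text{ at the resets of }k,\tag{4}$$
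with $v(0)=\mathbf 1$ and $y(0)=0$. Hence $v,y\ge0$. Since $\pi'f=1$, we have $0\le X_Q(t)\le t$.

System (3) describes particles that are pushed by a common force and tied together by springs $Q$. With synchronized resets they move together, so the stiffness of the springs has no effect on their progress. We show that any such effect can be turned into a counterexample. The idea is to let the common force be a slow rotation and to give the stiffness a small imaginary part. Part of the rotation then becomes an outward drift.

Fix $\eta,L>0$. Call $Q$ *admissible* if all $q_k\le\bar q:=\min\{1/4,\,L/(13\eta)\}$. For such $Q$, let $q_*$ be half its smallest off-diagonal entry, and put $C=3+2/q_*$ and $K=C^2+3$.

Give every population three strategies, and let $x^*$ be the barycenter of $\mathbb X$. Identify the tangent plane of each simplex isometrically with $\mathbb C$. Multiplication by $\mathrm i$ is then a rock-paper-scissors matrix, up to a scalar. For $k\le m$, write $x^k-x^{*k}=\sqrt{\pi_k}\,z_k$ and define
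$$\mathcal F^k=3\eta\sqrt{\pi_k}\,\Phi_k,\qquad \Phi_k=(1+\mathrm i\delta)(Qz)_k+\epsilon\Big(\mathrm i-\delta^2-\frac{|z_k|^2}{r^2}\Big)z_k.\tag{5}$$
For $k>m$, put $\mathcal F^k=-\epsilon(x^k-x^{*k})$.

**Proposition 1.** *Let $Q$ be admissible, $M\ge m$, and $0<|\delta|\le1/(6C)$. There are $r,\epsilon>0$ and a nonempty open set $U\subset\mathrm{int}(\mathbb X)$ with the following properties.*

1. *The game (5) is strictly contractive, $\|D\mathcal F\|_2\le L$, and $\mathcal F(x^*)=0$. In particular, $x^*$ is its unique Nash equilibrium.*
2. *For all locally finite reset times, if a solution of (2) starting in $U$ converges to $x^*$, then*
$$\sup_{t\ge0}\big[X_{(1-\delta)Q}(t)-(1+K\delta^2)X_Q(t)\big]<\infty.\tag{6}$$

For random reset times, define the event
$$E(Q,\delta)=\Big\{\limsup_{t\to\infty}t^{-1}\big[X_{(1-\delta)Q}(t)-(1+K\delta^2)X_Q(t)\big]>0\Big\}.$$
On this event, no solution starting in $U$ converges to $x^*$.

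**Lemma 2.** *Suppose that $E(Q,\delta)$ has probability zero for all $Q,\delta$ as in Proposition 1. Then, for every admissible $Q$ and $c\in(0,1)$, we have $(X_{cQ}(t)-X_Q(t))/t\to0$ almost surely.*

Appendix B proves Lemma 1, and Appendix C proves Proposition 1 and Lemma 2.

### B. Characterization of Renewal Timers

The progress depends on all the timers jointly. To isolate one of them, we place it on a ring between two weakly coupled populations. For $0<h\le a\le\bar q$ and $c\in(0,1]$, take $m=3$ and
$$(q_1,q_2,q_3)=c\,(a,h,h),\qquad Q_{k,k+1}=(1-h)q_k,\qquad Q_{k,k-1}=hq_k,\tag{7}$$
with indices modulo 3. Then $\pi_k$ is proportional to $1/q_k$.

For a process $Y$, let $\langle Y\rangle$ be the limit of $T^{-1}\int_0^T\mathbb EY(t)\,dt$ along a fixed free ultrafilter on $T\in\mathbb N$. This only spares us from proving that the ordinary limits exist. The mean speed is $\bar v=\langle\dot X_Q\rangle$.

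The standard formulas for the residual life of a renewal timer [13] are
$$\bar R_k:=\mathbb ER_k=\frac{\mathbb E\tau_k^2}{2\mathbb E\tau_k},\qquad \psi_k(b):=\mathbb Ee^{-bR_k}=\frac{1-\mathbb Ee^{-b\tau_k}}{b\,\mathbb E\tau_k}.$$
Define the following function, which is real analytic for $q>-1$:
$$\Lambda_k(q)=1+\bar R_k+\frac{1/\psi_k(b)-1-\bar R_kb}{b^2},\qquad b=1+q.\tag{8}$$

**Lemma 3.** *Let populations 1, 2, 3 have independent renewal timers, and let $Q$ be given by (7). As $h\to0$ with $a,c$ fixed, $\bar v$ tends to a positive limit and*
$$\bar v\sum_{k=1}^3\frac{\Lambda_k(q_k)}{q_k}=\sum_{k=1}^3\frac1{q_k}+o(1).\tag{9}$$

For a Poisson timer of rate $\rho$, the function $\Lambda_k$ is the constant $1+1/\rho$. For an Erlang timer with two phases of rate $\mu$, it equals $1+\frac{3}{2\mu}+\frac1{2\mu(2\mu+1+q)}$. The next theorem follows by showing that only Poisson timers make $\Lambda_k$ affine.

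**Theorem 2.** *Let $M\ge3$ populations have independent renewal timers with finite variance, at least one of which is not Poisson. For all $\eta,L>0$, there are a strictly contractive game and a nonempty open set $U\subset\mathrm{int}(\mathbb X)$ such that, with positive probability, no solution of the undelayed model (2) starting in $U$ converges to the Nash equilibrium.*

*The game has three strategies per population, cubic payoffs, $\|D\mathcal F\|_2\le L$, and a unique Nash equilibrium, which is interior. If all the $\tau_k$ are nonlattice, the probability is one.*

Lemma 3 and Theorem 2 are proved in Appendix D. Since $\mathcal F(x^*)=0$, the game meets any prescribed bound $B$ when $L$ is small. Combining the two theorems gives the following answer to Problem 1.

**Corollary 1.** *Fix $M\ge3$, positive bounds $L,B,B_d,B_{\dot d}$, and $\eta>L(2+B_{\dot d})/2$. Let the populations have independent renewal timers with finite variance and $\mathbb E\tau_k>1/\rho_0$. The following are equivalent.*

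1. *For every game satisfying (C1) or (C2) and every delay (D) within these bounds, $x(t)$ converges almost surely to the Nash equilibrium set from every interior initial state.*
2. *Every timer is Poisson.*

## VI. Two-Population Examples

Proposition 1 holds path by path. It therefore also applies to deterministic schedules and to schedules that depend on the state.

**Theorem 3.** *Let $M=2$ and $\eta,L>0$. In each case below, there are a game as in Theorem 2 and a nonempty open set of initial states from which no solution of the undelayed model (2) converges to the Nash equilibrium.*

1. *Population 1 resets at the times $n\tau$, and population 2 at the times $s_0+n\tau$, where $0<s_0<\tau$ are given.*
2. *The populations reset alternately, infinitely often, with consecutive resets at least $T_0$ apart. Here $T_0$ and the game depend only on $\eta$ and $L$, and the reset times are otherwise arbitrary.*

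The proof is in Appendix E. In case 1, the offset may be arbitrarily small relative to the period. In case 2, the populations may wait for the update test of [1] before each reset. Thus the test does not compensate for the loss of a common reset instant.

## VII. Conclusions

The synchronization in KLD-RL can be removed by using slow Poisson timers. With three or more populations, no other independent renewal timers of finite variance preserve the guarantee.

The counterexamples are worst-case constructions. They depend on the timers, and their trajectories stay near the equilibrium without converging to it. We give no quantitative lower bound on the remaining error. We also do not prove the converse for general renewal timers with two populations, or for the smoothing mechanism (S).

## Appendix

### A. Proof of Theorem 1

Write $u=\mathcal T(\theta,p)$, so that $\dot x=u-x$, and let $\rho=\max_k\rho_k$. Sums over $i$ run over the strategies of all populations. Define
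$$\mathcal D(x\|z)=\sum_ix_i\ln\frac{x_i}{z_i},\qquad \|z\|_x^2=\sum_i\frac{z_i^2}{x_i},$$
$$W=\sum_k\mathrm{Var}_{x^k}(p^k/\eta),\qquad J=\sum_i(u_i-x_i)\ln\frac{u_i}{x_i}.$$

*Step 1: Comparisons.* For $0\le s\le1$, the $i$th entry of $\mathcal T(\theta,sp)$ lies in $[\theta_i/\beta,\beta\theta_i]$. So does $x_i$, since it is a convex combination of $\theta_i$ and the values of $u_i$ since the last reset. In particular, $W$ and $J$ are bounded.

If two distributions satisfy $\mu\ge c\mu'$ entrywise, then $\mathrm{Var}_\mu\ge c\,\mathrm{Var}_{\mu'}$. Taylor's formula for the log-partition function therefore gives
$$\mathcal D(u\|\theta)=\sum_k\int_0^1s\,\mathrm{Var}_{\mathcal T(\theta^k,sp^k)}(p^k/\eta)\,ds\ge\frac W{2\beta^2},\tag{10}$$
$$\mathcal D(x\|\mathcal T(x,p))=\sum_k\int_0^1(1-s)\,\mathrm{Var}_{\mathcal T(x^k,sp^k)}(p^k/\eta)\,ds\le\frac{\beta W}2.\tag{11}$$
Also,
$$J\ge\sum_i\frac{(u_i-x_i)^2}{\max\{u_i,x_i\}}\ge\max\{\|\dot x\|_2^2,\ \beta^{-2}\|\dot x\|_x^2\}.\tag{12}$$
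Put $\mathcal W_T=\mathbb E\int_0^TW\,dt$ and $\mathcal J_T=\mathbb E\int_0^TJ\,dt$.

*Step 2: Storage.* Let $S=\mathcal D(x\|u)$. Between resets, $\dot S=-J+\dot x'\dot p/\eta$. A reset of population $k$ increases $S$ by at most $\mathcal D(x^k\|\mathcal T(x^k,p^k))$, and such resets have intensity $\rho_k$. By (1), (11), (12), and $S\ge0$,
$$(1-\bar\nu/\eta)\,\mathcal J_T\le S(0)+\tfrac12\rho\beta\,\mathcal W_T.\tag{13}$$

*Step 3: Lag.* For both payoff mechanisms,
$$x(t)-\tilde x(t)=\int_0^t\kappa(t,s)\,\dot x(t-s)\,ds,\qquad 0\le\kappa(t,s)\le e^{1-s/\ell}.\tag{14}$$
Let $n_k$ count the resets of population $k$ in $(t-s,t]$. By Step 1, $x^k(t)\ge\beta^{-n_k-2}x^k(t-s)$ entrywise. The count $n_k$ is independent of the history up to time $t-s$, and $\mathbb E\beta^{n_k}\le e^{\rho\beta s}\le e^{s/\ell}$. Hence
$$\mathbb E\|\dot x(t-s)\|_{x(t)}^2\le\beta^4e^{s/\ell}\,\mathbb EJ(t-s).$$
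Apply Minkowski's inequality to $u-\tilde x=\dot x+(x-\tilde x)$. Since $\int_0^\infty e^{1-s/(2\ell)}ds\le6\ell$, we obtain
$$\mathbb E\int_0^T\|u-\tilde x\|_x^2\,dt\le\beta^4(1+6\ell)^2\mathcal J_T.\tag{15}$$

*Step 4: Distance to equilibrium.* Let $x^*$ be a Nash equilibrium, chosen in the interior under (C1). Put
$$V=\mathcal D(x^*\|x)+\sum_k\rho_k^{-1}\mathcal D(x^{*k}\|\theta^k),\qquad \Gamma=(x^*-\tilde x)'\mathcal F(\tilde x).$$
Contractivity gives $\Gamma\ge0$. The jumps of $V$ are bounded. Including their compensator, the drift of $V$ is
$$\sum_ix_i^*\Big(1-\frac{u_i}{x_i}+\ln\frac{\theta_i}{x_i}\Big)\le\sum_ix_i^*\ln\frac{\theta_i}{u_i}=\frac{(u-\tilde x)'p-\Gamma}\eta-\mathcal D(u\|\theta).$$
The entries of $u^k-\tilde x^k$ sum to zero for each $k$, so
$$\frac{(u-\tilde x)'p}\eta\le\|u-\tilde x\|_x\sqrt W\le\beta^2\|u-\tilde x\|_x^2+\frac W{4\beta^2}.$$
By (10), there is a martingale $\mathcal M$ with $\mathcal M(0)=0$ such that
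$$V(T)+\int_0^T\Big(\frac\Gamma\eta+\frac W{4\beta^2}\Big)dt\le V(0)+\beta^2\int_0^T\|u-\tilde x\|_x^2\,dt+\mathcal M(T).\tag{16}$$

*Step 5: Convergence.* By (15) and (16),
$$\mathcal W_T\le4\beta^2V(0)+4\beta^8(1+6\ell)^2\mathcal J_T.$$
Substituting (13) gives $\mathcal W_T\le\mathrm{const}+(\rho/\rho_0)\mathcal W_T$. Thus $\mathcal W_T$ and $\mathcal J_T$ are bounded uniformly in $T$.

The right side of (16) is then a nonnegative submartingale with bounded mean, so it is almost surely bounded. Consequently, almost surely, $V$ is bounded and $\Gamma,W,J$ are integrable on $[0,\infty)$. Both $\Gamma$ and $W$ are Lipschitz in time, so they tend to zero. Moreover, $\dot x\in L^2$ by (12), and so (14) gives $x-\tilde x\to0$.

Under (C2), the function $z\mapsto(x^*-z)'\mathcal F(z)$ vanishes only at $x^*$. Hence $\tilde x\to x^*$. Under (C1), the bound on $V$ keeps every $x_i$ away from zero. Then $W\to0$ implies that, at every limit point of $\tilde x$, all strategies within each population earn the same payoff. Such a point is a Nash equilibrium. ∎

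### B. Proof of Lemma 1

The flow in (3) is cooperative, constant vectors solve it when $g=0$, and a reset copies one entry into another. This proves part 1.

For part 2, note that resets do not increase the spread. Suppose that it first reaches $CG$ at time $t$, where we take values just before any reset at $t$. Up to that time, $|(Q\xi)_k|\le CG/2$. The difference $y_k=\xi_k-\hat\xi_k$ satisfies $\dot y_k=-y_k+(Q\xi)_k+g_k$ and is reset to zero. Therefore $|y_k|\le CG/2+G$.

Suppose that $\xi_k$ is the largest of the $2m$ numbers at time $t$. The smallest is $\xi_j$ or $\hat\xi_j$ for some $j$, so $\xi_k-\xi_j\ge(C/2-1)G$. The right side of (3) is thus at most
$$-q_*(C/2-1)G+G<0.$$
So $\xi_k$ is decreasing just before $t$. Symmetrically, a smallest $\xi_k$ is increasing just before $t$, while the $\hat\xi_k$ are constant there. The spread was therefore at least $CG$ at an earlier time, a contradiction. ∎

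### C. Proofs of Proposition 1 and Lemma 2

*1) Contractivity.* The form $\mathcal Q(z)=\sum_k\pi_k\bar z_k(Qz)_k$ is unchanged when a constant is added to all the $z_k$. If $\Delta=\max_{j,k}|z_j-z_k|$, then $|\mathcal Q(z)|\le\Delta^2/4$ and
$$\mathrm{Re}\,\mathcal Q(z)=-\frac12\sum_{k\ne j}\pi_kQ_{kj}|z_k-z_j|^2\le-\frac{q_*\Delta^2}2.$$
Since $|\delta|\le q_*$, we get $\mathrm{Re}[(1+\mathrm i\delta)\mathcal Q(z)]\le0$. So the first term of $\Phi$ is contractive. The remaining terms are a skew-symmetric linear map and the gradient of a strictly concave function. Hence $\mathcal F$ is strictly contractive.

The matrix $I+Q/\bar q$ is stochastic and preserves $\pi$. Thus $Q$ has norm at most $2\bar q$ in the $\pi$-weighted Euclidean norm. The first term of $\Phi$ contributes at most $12\eta\bar q\le12L/13$ to $\|D\mathcal F\|_2$. For fixed $r$, the other terms contribute $O(\epsilon)$. This proves part 1 once $\epsilon$ is small.

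*2) Logarithmic coordinates.* Write $\theta^k-x^{*k}=\sqrt{\pi_k}\hat z_k$. The map $\mathcal T$ is smooth, with $\mathcal T(\theta^k,0)=\theta^k$. At $(x^{*k},0)$, its derivative in the payoff acts on the tangent plane as multiplication by $1/(3\eta)$. Hence, near $x^*$,
$$\dot z_k=\hat z_k-z_k+\Phi_k+O\big(|\Phi_k|(|\hat z_k|+|\Phi_k|)\big).\tag{17}$$

Put $z_k=re^{\epsilon\zeta_k}$ with $\zeta_k=\alpha_k+\mathrm i\varphi_k$ continuous in time. Let hats denote values at the last reset. Let $\mathcal R$ be the region in which $\alpha_k,\hat\alpha_k\le0$ and the spreads of $\alpha$ and $\varphi$ are at most $3C$.

In $\mathcal R$, we have $|\Phi_k|=O(\epsilon|z_k|)$. We also have $(z_j/z_k-1)/\epsilon=\zeta_j-\zeta_k+O(\epsilon)$, and likewise with $\hat z_k$ in place of $z_j$. Divide (17) by $\epsilon z_k$ and separate real and imaginary parts. Then $\alpha$ and $\varphi$ solve (3) with inputs
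$$g^\alpha_k=-\delta(Q\varphi)_k-\delta^2-\frac{|z_k|^2}{r^2}+\mathrm{Re}\,e_k,\qquad g_k^\varphi=1+\delta(Q\alpha)_k+\mathrm{Im}\,e_k.$$
Here $|e_k|=O(r+\epsilon)$, with a constant that depends only on $Q$ and $\eta$. Choose $r$, and then $\epsilon$, so small that $|e_k|\le\delta^2$ and $\mathcal R$ lies in the interior of the state space.

*3) Invariance.* Let $U$ consist of the interior states at which all $\alpha_k<0$ and both spreads are less than $|\delta|$. In $\mathcal R$, the terms $\delta(Q\alpha)_k$ and $\delta(Q\varphi)_k$ are at most $1/8$ in absolute value, and $2\delta^2\le1/8$. Both inputs are therefore bounded by 2, and Lemma 1 bounds both spreads by $2C$. If $\alpha_k=0$, then $|z_k|=r$ and $\dot\alpha_k\le g_k^\alpha\le-3/4$. Solutions starting in $U$ thus remain in $\mathcal R$, whatever the reset times.

*4) Drift.* Write $\xi^\delta=\xi^{(1-\delta)Q}$. Its spread is at most $C$ by Lemma 1. It also solves (3) with matrix $Q$ and input $\mathbf 1-\delta Q\xi^\delta$.

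Consequently, $\varphi-\xi^\delta$ solves (3) with input $\delta Q\alpha+\delta Q\xi^\delta+\mathrm{Im}\,e$. This input is bounded by $|\delta|(C/2+C/4+1)\le C|\delta|$. By Lemma 1, the spread of $\varphi-\xi^\delta$ is at most $C^2|\delta|$.

It follows that $\chi=\alpha-\xi^\delta+\xi^Q$ solves (3) with input
$$-\delta\big(Q(\varphi-\xi^\delta)\big)_k-\delta^2-\frac{|z_k|^2}{r^2}+\mathrm{Re}\,e_k\ \ge\ -(C^2+2)\delta^2-\frac{|z_k|^2}{r^2}.$$
If $x(t)\to x^*$, this is eventually at least $-K\delta^2$. Then $\chi+K\delta^2\xi^Q$ eventually has nonnegative input, so it is bounded below by Lemma 1. Since $\alpha\le0$, each $\xi_k^\delta-(1+K\delta^2)\xi_k^Q$ is bounded above. Averaging with the weights $\pi_k$ gives (6). ∎

*5) Proof of Lemma 2.* For large $n$, apply the hypothesis to consecutive matrices in the list $Q,c^{1/n}Q,\dots,cQ$, in both directions. Each step has $|\delta|=O(1/n)$, and the constants $C$ and $K$ are bounded uniformly along the list. Since $0\le X\le t$, summing over the steps gives
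$$\limsup_{t\to\infty}|X_{cQ}(t)-X_Q(t)|/t=O(1/n)\quad\text{almost surely}.$$
Let $n\to\infty$. ∎

### D. Proofs of Lemma 3 and Theorem 2

Extend the stationary timers to the whole real line. Since the spread of $\xi^Q$ is bounded, $\langle v_k\rangle=\bar v$ for every $k$. Put $s_k=(1-h)v_{k+1}+hv_{k-1}$. By (4), between resets,
$$\dot v_k=-(1+q_k)v_k+q_ks_k,\qquad \dot f_k=q_k(s_k-v_k),$$
and $f_k$ is continuous across resets.

*Step 1: An exact identity.* Fix $k$, and abbreviate $q=q_k$, $b=1+q$, and $\psi=\psi_k(b)$. Start from $(v_k,y_k)=(1,0)$, with $s_k=0$ and no resets. After time $s$, the value of $f_k$ is
$$\gamma(s)=(1+qe^{-bs})/b.$$
A reset returns the state to a multiple of $(1,0)$. Let $G_k(t',t)$ be the product of $\gamma$ over the lengths of the pieces into which timer $k$ cuts $[t',t]$. By linearity,
$$f_k(t)=G_k(0,t)+q\int_0^tG_k(t',t)\,s_k(t')\,dt'.\tag{18}$$

Starting at a reset, the expected integral of $G_k$ is a geometric series with sum
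$$I=\frac{\mathbb E\int_0^{\tau_k}\gamma}{1-\mathbb E\gamma(\tau_k)}=\frac1{qb\psi}+\frac1b.$$
Now condition on all resets up to time $t'$ and on $R_k(t')=s$. The expectation of $\int_{t'}^\infty G_k(t',t)\,dt$ is
$$H_k(s)=\int_0^s\gamma+\gamma(s)I=I+\frac sb-\frac{1-e^{-bs}}{b^2\psi}.$$
Substituting $I$ and comparing with (8) gives $q\,\mathbb EH_k(R_k)=\Lambda_k(q)$. The centered function $\tilde H_k=H_k-\mathbb EH_k(R_k)$ satisfies
$$|\tilde H_k(s)|=\Big|\frac{s-\bar R_k}b+\frac{e^{-bs}-\psi}{b^2\psi}\Big|\le C_0(1+s),\tag{19}$$
with $C_0$ independent of $q\in(0,1]$.

Average (18) over time and exchange the integrals. The boundary terms vanish, because $s_k$ is bounded for fixed $h$ and $\mathbb E\int_0^\infty G_k(0,t)\,dt<\infty$. We obtain
$$\langle f_k\rangle=q_k\langle s_kH_k(R_k)\rangle=\Lambda_k(q_k)\bar v+q_k\langle s_k\tilde H_k(R_k)\rangle.$$
The identity $\pi'f=1$ reads $\sum_kf_k/q_k=\sum_k1/q_k$. Hence (9) follows once we show that
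$$\langle s_k\tilde H_k(R_k)\rangle\to0\quad\text{as }h\to0,\qquad k=1,2,3.\tag{20}$$

*Step 2: Bounds independent of $h$.* Since $\pi_2=\pi_3\ge1/3$, we have $v_k\le f_k\le3$ for $k=2,3$. Thus $s_1\le3$, and (18) gives
$$v_1(t)\le f_1(t)\le Z(t):=1+3q_1\int_{-\infty}^tG_1(t',t)\,dt'.$$
The process $Z$ is stationary, depends only on timer 1, and does not depend on $h$. Its mean is $1+3\Lambda_1(q_1)<\infty$. In particular, $\mathbb E|\dot f_k(t)|=O(h)$ for $k=2,3$, uniformly in $t$.

*Step 3: The weakly coupled populations.* Put $\sigma_k=e^{-A_k}$ and $w_k=\mathbb E\sigma_k>0$. We have $\dot v_k=-v_k+\dot f_k$, and $v_k=f_k$ just after a reset. So, after the first reset,
$$|v_k(t)-f_k(t)\sigma_k(t)|\le\int_0^te^{-(t-t')}|\dot f_k(t')|\,dt'.$$
Therefore $\langle|v_k-f_k\sigma_k|\rangle=O(h)$ for $k=2,3$. The identity $\pi'f=1$ also gives $f_2+f_3-2=(h/a)(1-f_1)$, whose expected absolute value is $O(h)$. It follows that
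$$\dot f_2/q_2=(2-f_2)\sigma_3-f_2\sigma_2+\mathrm{err},\qquad \langle|\mathrm{err}|\rangle=O(h).\tag{21}$$

For any polynomial $P$, we claim that $\langle P(f_2)(\sigma_k-w_k)\rangle\to0$. To see this, freeze $f_2$ on successive time blocks of length $N$. The average is then bounded by
$$O(Nh)+O\Big(\mathbb E\Big|\frac1N\int_0^N\sigma_k\,dt-w_k\Big|\Big).$$
Let $h\to0$ and then $N\to\infty$. The claim follows because a stationary renewal process is ergodic [13].

Set $\bar f_2=2w_3/(w_2+w_3)$ and $\bar f_3=2-\bar f_2$. Multiply (21) by $f_2-\bar f_2$ and average. The left side averages to zero, since it is the derivative of a bounded function. On the right side, the claim lets us replace each $\sigma_k$ by $w_k$. This gives
$$(w_2+w_3)\langle(f_2-\bar f_2)^2\rangle\to0.$$
With $\tilde v_k=\bar f_k\sigma_k$, we conclude that $\langle|v_k-\tilde v_k|\rangle\to0$ for $k=2,3$. In particular, $\bar v\to\bar f_2w_2>0$.

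*Step 4: Independence.* Let $\tilde v_1$ be the response of the pair $(v_1,y_1)$, from the same initial state, when its input $s_1$ is replaced by $\tilde v_2$. Then $0\le\tilde v_1\le Z$. Positivity and the averaging argument of Step 1 give
$$\langle|v_1-\tilde v_1|\rangle\le q_1\langle|s_1-\tilde v_2|\,H_1(R_1)\rangle.$$
The right side tends to zero. Indeed, $|s_1-\tilde v_2|\le3$ and $\langle|s_1-\tilde v_2|\rangle\to0$, while $H_1(R_1)$ is integrable and does not depend on $h$. Thus $\langle|s_k-\tilde v_{k+1}|\rangle\to0$ for all three $k$.

The process $\tilde v_2$ depends only on timer 2, $\tilde v_3$ only on timer 3, and $\tilde v_1$ only on timers 1 and 2. So $\tilde v_{k+1}$ is independent of timer $k$, and $\langle\tilde v_{k+1}\tilde H_k(R_k)\rangle=0$.

Moreover, $|s_k-\tilde v_{k+1}|\le Z_k$, where $Z_1=3$ and $Z_2=Z_3=3+Z$. Each $Z_k$ is independent of timer $k$. By (19), for every $N$,
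$$|\langle s_k\tilde H_k(R_k)\rangle|\le C_0(1+N)\langle|s_k-\tilde v_{k+1}|\rangle+C_0\,\mathbb EZ_k\;\mathbb E\big[(1+R_k)\mathbf 1_{\{R_k>N\}}\big].$$
Letting $h\to0$ and then $N\to\infty$ proves (20), and hence Lemma 3. ∎

*Proof of Theorem 2.* Relabel the populations so that timer 1 is not Poisson. Suppose that all the events $E(Q,\delta)$ with $m=3$ have probability zero. By Lemma 2 and bounded convergence, the speed $\bar v$ for (7) does not depend on $c$.

Multiplying (9) by $c$ gives
$$\bar v\Big[\frac{\Lambda_1(ca)}a+\frac{\Lambda_2(ch)+\Lambda_3(ch)}h\Big]=\frac1a+\frac2h+o(1).$$
Subtract the same relation with $c=1$, and let $h\to0$. Since $\bar v$ has a positive limit,
$$\Lambda_1(ca)-\Lambda_1(a)=(1-c)\,a\,\big(\Lambda_2'(0)+\Lambda_3'(0)\big),\qquad 0<c<1.$$
So $\Lambda_1$ is affine on $(0,a]$, and by analyticity it is affine on $(0,\infty)$.

As $b\to\infty$, we have $1/\psi_1(b)=O(b)$. Hence (8) gives $\Lambda_1(q)\to1+\bar R_1$ as $q\to\infty$. An affine function with a finite limit is constant, so $1/\psi_1(b)=1+\bar R_1b$ for $b>1$. Equivalently,
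$$\mathbb Ee^{-b\tau_1}=1-\frac{b\,\mathbb E\tau_1}{1+\bar R_1b}.$$
Letting $b\to\infty$ gives $\mathbb E\tau_1=\bar R_1$. Thus $\mathbb Ee^{-b\tau_1}=1/(1+b\,\mathbb E\tau_1)$, and $\tau_1$ is exponential. This is a contradiction.

Some event $E(Q,\delta)$ therefore has positive probability, and Proposition 1 supplies the game and the set $U$.

By part 1 of Lemma 1, restarting (3) from zero at a later time changes the progress by a bounded amount. So $E(Q,\delta)$ is invariant under time shifts. Nonlattice stationary renewal processes are mixing [13], so an independent product of them is ergodic. In that case the event has probability one. ∎

### E. Proof of Theorem 3

Take $m=2$ and $Q_{12}=Q_{21}=q\le\bar q$. With $\Delta=\xi_1-\xi_2$, we have $f_1=1-q\Delta$ and $f_2=1+q\Delta$.

*1) Periodic timers.* The period map of (4) preserves the simplex $\{v,y\ge0:\ \pi'(v+y)=1\}$, so it has a fixed point. This gives a solution of (3) with unit input for which $v,y,\Delta$ are periodic. By Lemma 1, it differs from $\xi^Q$ by a bounded amount. Thus $X_Q(t)/t$ has a limit $\bar v(q)$.

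Let $\kappa_k=e^{-R_k}$. The quantity $\hat\xi_k+\kappa_ky_k$ is continuous across resets and has derivative $\kappa_kf_k$. Denote period averages by a bar, and put $w=(1-e^{-\tau})/\tau$. Then
$$\bar v(q)=w-q\,\overline{\kappa_1\Delta}=w+q\,\overline{\kappa_2\Delta}.\tag{22}$$
So $\overline{(\kappa_1+\kappa_2)\Delta}=0$, and $\Delta$ vanishes somewhere. Since $|\dot\Delta|\le2$, we get $|\Delta|\le2\tau$. Therefore $f_k=1+O(q)$ and $\dot f_k=O(q)$, which give $v_k=e^{-A_k}+O(q)$.

At the frequencies $\omega_n=2\pi n/\tau$, the Fourier coefficients of $e^{-A_1}$ and $\kappa_1$ are $w/(1+\mathrm i\omega_n)$ and $w/(1-\mathrm i\omega_n)$. Those for population 2 carry the extra factor $e^{-\mathrm i\omega_ns_0}$. Average the two expressions in (22), and apply Parseval's identity with $\dot\Delta=v_1-v_2$. This yields
$$\bar v(q)=w+q\,w^2\sum_{n\ne0}\frac{|1-e^{\mathrm i\omega_ns_0}|^2}{(1+\omega_n^2)^2}+O(q^2).$$
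The sum is positive because $0<s_0<\tau$. So $\bar v$ is not constant on $(0,\bar q]$. By Lemma 2, some event $E(Q,\delta)$ occurs, and Proposition 1 applies.

*2) Alternating resets.* Between resets, $\pi'v$ decays at unit rate. Just before each reset after the first, we therefore have $v_1,v_2\le2e^{-T_0}$.

Suppose that population $k$ makes the $l$th reset, at time $t_l$, and let $j$ be the other population. Let $D_l=\hat\xi_k-\hat\xi_j$ just before that reset, and put $\mu=q/(1+2q)$. Solving $v+y=\mathbf 1+Q(\hat\xi+y)$ for $y_k$ gives
$$y_k=1-\mu D_l+O(e^{-T_0}),$$
$$D_{l+1}=-(D_l+y_k)=-(1-\mu)D_l-1+O(e^{-T_0}),$$
with absolute constants. The unperturbed recursion contracts by the factor $1-\mu$ toward $-1/(2-\mu)$. So, for large $l$, each reset increases $\hat\xi_1+\hat\xi_2$ by $2/(2-\mu)+O(e^{-T_0})$.

Since the spread is bounded, every limit point of $X_Q(t_l)/l$ is within $O(e^{-T_0})$ of
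$$\frac1{2-\mu}=\frac{1+2q}{2+3q}.$$
This function of $q$ has a positive derivative. Fix $q=\bar q$. Choose $\delta<0$ so close to zero that Proposition 1 applies and replacing $q$ by $(1-\delta)q$ multiplies the function by more than $1+2K\delta^2$. For sufficiently large $T_0$, condition (6) then fails for every alternating schedule with gaps of at least $T_0$. The game does not depend on the schedule, and Proposition 1 completes the proof. ∎
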